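# The critical dimension of $l^q$-coefficient regularized moving least-square regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving least-square (MLS) method fits one function for each position of a window and keeps only its value at the center. Existing error bounds pass from the mean error of a fit to its error at the center by a norming or a Lipschitz condition. We determine exactly when no such condition is needed for the scheme with $l^q$-coefficient regularizer ($1\le q\le2$) on $\mathbb R^n$. The moving estimator inherits the error bound of its individual fits, up to a constant independent of the kernel and the distribution, if and only if $q=2$, or $q>1$ and $n\le2$. In all other cases every fit can be arbitrarily accurate while the moving estimator has an error of order one. We then derive learning rates with no geometric condition on the marginal distribution. They are minimax optimal for $q=2$ and regularity $\frac12\le r\le1$, and for every $q$ they can be arbitrarily close to $O(m^{-1})$.

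**MSC:** 68T05; 62G08; 41A25

**Keywords:** Moving least-square method; Coefficient regularization; Norming condition; Maximal inequality; Learning rate

## 1 Introduction

An ordinary least-square fit treats all samples alike. For scattered data it is natural to give more weight to the samples near the point of interest. The moving least-square (MLS) method, which goes back to Shepard [1] and McLain [2], centers a window at that point, solves a weighted problem, and evaluates the solution there. In machine learning the same rule is called local learning [3], and it underlies test-time training on retrieved neighbors [4]. It has been studied in learning theory in [5–8].

We first describe the regression problem. Let $X\subset\mathbb R^n$ be compact. Let $\rho$ be a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We wish to recover $f_\rho$ in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. A weight function $\Phi$ and a width $\sigma>0$ give the window $w_t(u)=\Phi((t-u)/\sigma)$ with center $t$.

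Tong and Wu [7] studied the local fits

$$f_{\mathbf z,t}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mw_t(x_i)(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Guo and Ye [8] penalized the coefficients of $f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}$ instead:

$$f_{\mathbf z,t}=f_{\alpha_t},\qquad\alpha_t\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^mw_t(x_i)(f_\alpha(x_i)-y_i)^2+\eta\|\alpha\|_q^q\Big\},\quad1\le q\le2.\tag{1.2}$$

For $q=1$ we allow any measurable choice of minimizers. In both schemes the output is

$$f_{\mathbf z}(x)=f_{\mathbf z,x}(x).\tag{1.3}$$

We call $f_{\mathbf z,t}$ a *frozen fit* and $f_{\mathbf z}$ the *moving estimator*.

The usual error analysis bounds the mean square error of each frozen fit. However, (1.3) reads each fit at a single point, and a mean says nothing about one point. Wang, Xiang and Zhou [5] bridged this gap by a norming condition on a finite dimensional hypothesis space; see [9, 10] for polynomial spaces. Following [7], Guo and Ye [8] sought to avoid that condition. They assumed a lower bound $\rho_X(B(x,s))\ge cs^\tau$ and a common Lipschitz constant for the hypotheses. This divides the exponent of the learning rate by $1+\tau$. Moreover, one Lipschitz constant can serve the whole linear space $\mathcal H_K$, as is assumed in [8], only if that space consists of constant functions. Recent analyses of local learning also assume a common Lipschitz or Hölder constant [11, 12].

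In this paper we ask whether any such assumption is needed. The answer depends on the regularizer and on the dimension.

| | $n\le2$ | $n\ge3$ |
|---|---|---|
| $q=2$ | not needed | not needed |
| $1<q<2$ | not needed | needed |
| $q=1$ | needed | needed |

Our approach is to use the regularity of $f_{\mathbf z,t}(x)$ in the center $t$, which the algorithm itself supplies, in place of regularity in $x$. For $q=2$ the fits depend smoothly on $t$. For $1<q<2$ we prove that they have slightly more than one derivative in mean square, which is just enough in the plane. The negative entries are proved by explicit examples.

The main results are stated in Sect. 2. Section 3 collects the propositions on which they rest, and Sect. 4 derives the theorems. Section 5 discusses their limits.

## 2 Main result

We begin with notation and assumptions. The function $\Phi$ is even and $C^\infty$, satisfies $0<\Phi\le\Phi(0)=1$, and has a negative definite Hessian at $0$. The letter $Q$ denotes a closed axis-parallel cube of side $\sigma$ that meets $X$, and $c_\Phi$ is a constant such that

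$$\sigma^{|\beta|}|\partial_t^\beta w_t(u)|\le c_\Phi w_t(u),\qquad t\in Q,\ u\in X,\ |\beta|\le2n+1.\tag{2.1}$$

Such a constant exists by compactness. For $\Phi(v)=(1+|v|^2)^{-b}$, $b>0$, and for $\Phi(v)=\exp(1-\sqrt{1+|v|^2})$, it is independent of $X$ and $\sigma$. For the Gaussian it depends on $\operatorname{diam}(X)/\sigma$. Unless we say otherwise, $C$ depends only on $n,q,c_\Phi$.

Put $w_Q=\min_{t\in Q}w_t$. By (2.1), $w_Q\le w_t\le Cw_Q$ on $X$ for $t\in Q$. In particular $w_Q\ge1/C$ on $Q\cap X$. For a Borel set $S\subset X$ and an error level $\varepsilon>0$, let

$$\|f\|_S^2=\int_Sf^2d\rho_X,\qquad\|f\|_{\mathbf z,Q}^2=\frac1m\sum_{i=1}^mw_Q(x_i)f(x_i)^2,\qquad[\alpha]=\frac{\|f_\alpha\|_{\mathbf z,Q}}\varepsilon+\Big(\frac\eta{\varepsilon^2}\Big)^{1/q}\|\alpha\|_q.$$

We write $\xi_i=y_i-f_\rho(x_i)$ for the noise.

**Definition 2.1** Let $S\subset Q\cap X$ and $A\ge1$. The sample is *$(\varepsilon,A)$-regular on $(Q,S)$* if the following hold.

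(R1) Some $\alpha^*$ satisfies $\|f_{\alpha^*}-f_\rho\|_{\mathbf z,Q}\le\varepsilon$, $\|f_{\alpha^*}-f_\rho\|_S\le\varepsilon$ and $\eta\|\alpha^*\|_q^q\le\varepsilon^2$.

(R2) $\big|\frac1m\sum_i\sigma^{|\beta|}\partial_t^\beta w_t(x_i)\xi_if_\alpha(x_i)\big|\le\frac14\varepsilon^2[\alpha]$ for all $\alpha$, $t\in Q$ and $|\beta|\le n+1$.

(R3) $\|f_\alpha\|_S\le A\varepsilon[\alpha]$ for all $\alpha$.

These are the usual ingredients of an error bound for a regularized fit. Condition (R1) controls the approximation and hypothesis errors, and (R2) and (R3) control the sample error. None of them involves the value of a function at the center of a window.

**Definition 2.2** The projection operator is $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

Let $D\ge1$ be any number with

$$\int_S\sup_{[\alpha]\le1}f_\alpha(x)^2\,d\rho_X(x)\le DA^2\varepsilon^2,\tag{2.2}$$

and define

$$\Gamma(D)=\begin{cases}1,&q=2,\ \text{or }1<q<2\text{ and }n\le2;\\D^{1-2/n},&1<q<2\text{ and }n\ge3;\\D,&q=1.\end{cases}\tag{2.3}$$

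**Theorem 2.1** *Let the sample be $(\varepsilon,A)$-regular on $(Q,S)$. Then the scheme (1.2) satisfies*

$$\sup_{t\in Q}\|f_{\mathbf z,t}-f_\rho\|_S^2\le CA^2\varepsilon^2,\tag{2.4}$$

$$\|f_{\mathbf z}-f_\rho\|_S^2\le\Big\|\sup_{t\in Q}|f_{\mathbf z,t}-f_\rho|\Big\|_S^2\le C\,\Gamma(D)A^2\varepsilon^2.\tag{2.5}$$

*One may always take $D=m$.*

Thus, in the first case of (2.3), moving the window costs only a constant. In the other two cases, no bound in terms of $\varepsilon$ and $A$ alone can tend to zero with $\varepsilon$.

**Theorem 2.2** *Suppose that $q=1$, or that $1<q<2$ and $n\ge3$. Let $X=Q=[-\frac12,\frac12]^n$ and $\sigma=M=1$. There are $c>0$ and $A\ge1$, depending only on $n,q,\Phi$, with the following property. For arbitrarily small $\varepsilon$ there exist $m$, $\eta$, a $C^\infty$ Mercer kernel and a noise-free distribution $\rho$ such that, with probability at least $1/10$, the sample is $(\varepsilon,A)$-regular on $(Q,X)$ and*

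$$\|\pi_M(f_{\mathbf z})-f_\rho\|_{\rho_X}^2\ge c.$$

*For $q=1$ this holds for every large $m$, with $\varepsilon^2=4/m$ and any choice of minimizers.*

*Remark 2.1* In the example for $q=1$, all frozen fits have squared error $O(1/m)$ by (2.4). The factor $m$ allowed by Theorem 2.1 is therefore attained, already on the line.

We turn to learning rates. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. We assume

$$\mathcal N(\mu):=\operatorname{tr}\big(L_K(L_K+\mu)^{-1}\big)\le c_p\mu^{-p/2},\qquad\mu>0,\tag{2.6}$$

with $0<p<2$. This follows from an $l^2$-empirical covering number bound with exponent $p$ for the unit ball of $\mathcal H_K$, the type of capacity condition used in [8]; see [13].

**Theorem 2.3** *Fix $\sigma>0$. Assume (2.6) and $f_\rho\in L_K^r(L^2_{\rho_X})$ with $0<r\le1$. Put*

$$\nu=\frac{2q}{3q-2},\qquad\theta=\frac{2r}{2r+\nu p/2},\qquad\lambda=m^{-\theta/(2r)},\qquad\eta=m^{q-1}\lambda^{2r+q(1-r)}.$$

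*For $0<\delta<1$, with confidence $1-\delta$, the scheme (1.2) satisfies*

$$\|\pi_M(f_{\mathbf z})-f_\rho\|_{\rho_X}^2\le C_\delta\,m^{-\theta}\big(\Gamma(m^{1-\theta})+\log m\big),$$

*where $C_\delta$ is independent of $m$. The term $\log m$ can be omitted if $2r>\nu(1-p/2)$.*

*Remark 2.2* For $q=2$ and $\frac12\le r\le1$ the rate is $m^{-2r/(2r+p/2)}$, which is minimax optimal [14]. For $r\ge\frac12$, the exponent stated in [8] is $\frac{2q}{(2p+2q+3pq)(1+\tau)}$. In the first case of (2.3), our exponent $\theta\ge\frac{2r}{2r+p}$ is larger, even if the factor $1+\tau$ is deleted. For all $q$ and $n$, our exponent tends to $1$ as $p\to0$. In [8] this limit requires the norming condition.

The method also gives an oracle inequality for (1.1) which allows $\sigma\to0$. Let $\mathcal N_Q$ be defined as in (2.6) for the measure $w_Q\,d\rho_X$, and let

$$\mathcal D_Q(\lambda)=\min_{f\in\mathcal H_K}\Big\{\int_X(f-f_\rho)^2w_Q\,d\rho_X+\lambda\|f\|_K^2\Big\}.$$

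**Theorem 2.4** *For every $K$, $\rho$, $\sigma$ and $\lambda>0$, the scheme (1.1) satisfies*

$$\mathbb E\|\pi_M(f_{\mathbf z})-f_\rho\|_{\rho_X}^2\le C\sum_Q\Big(\mathcal D_Q(\lambda)+\frac{M^2\mathcal N_Q(\lambda)}m\Big)+CM^2m^2e^{-c_0m\lambda/\kappa^2}.$$

*Here $Q$ runs over the cubes of the grid $\sigma\mathbb Z^n$ that meet $X$, and $c_0>0$ is an absolute constant.*

Bounds that add local errors in this way are known for estimators on a fixed partition [15], where no center moves.

## 3 Error analysis

This section contains only statements. The proofs are in the appendices.

In the first three propositions the sample is $(\varepsilon,A)$-regular, and $t$ is measured in coordinates in which $Q=[0,1]^n$.

**Proposition 3.1** *For $1\le q\le2$ and $t\in Q$, we have $[\alpha_t-\alpha^*]\le C$.*

**Proposition 3.2** *If $1<q\le2$, then $[\alpha_t-\alpha_{t'}]\le C|t-t'|$ on $Q$. If $q=2$, then also $[\partial_t^\beta\alpha_t]\le C$ for $1\le|\beta|\le n$.*

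The Lipschitz bound alone would lose a logarithm when $n=2$. The next result removes this loss. For a segment $I$ with endpoints $t_\pm$ and midpoint $t_0$, write $\Delta_Iu=u(t_+)-u(t_-)$ and $\Delta_I^2u=u(t_+)-2u(t_0)+u(t_-)$.

**Proposition 3.3** *Let $1<q<2$. There is $\gamma=\gamma(n,q,c_\Phi)>0$ such that, whenever a segment of length one in $Q$ is cut into $2^k$ equal segments $I$,*

$$\sum_I[\Delta_I^2\alpha]^2\le C2^{-k(1+2\gamma)}.$$

For the lower bounds we work in the setting of Theorem 2.2. A *finite model* consists of finitely many sites $u_i\in X$ (repetitions allowed), masses $p_i>0$ with sum one, outputs $y_i\in[-1,1]$, vectors $F_i\in\mathbb R^J$, and a number $\eta_0>0$. Let $a_t$ minimize

$$\sum_ip_iw_t(u_i)(F_i\cdot a-y_i)^2+\eta_0\|a\|_q^q.\tag{3.1}$$

The model has *type $(\varepsilon,c)$* if

$$\min_a\Big\{\sum_ip_i(F_i\cdot a-y_i)^2+\eta_0\|a\|_q^q\Big\}<\varepsilon^2,\qquad\sum_ip_i\big(\pi_1(F_i\cdot a_{u_i})-y_i\big)^2>c.\tag{3.2}$$

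**Proposition 3.4** *Let $1<q<2$ and suppose that a model of type $(\varepsilon,c)$ exists. For large $m$ there are $\eta$, a $C^\infty$ Mercer kernel and a noise-free $\rho$ such that, with probability tending to one, the sample is $(\varepsilon,A)$-regular on $(Q,X)$ and $\|\pi_1(f_{\mathbf z})-f_\rho\|_{\rho_X}^2>c$. Here $A$ depends only on $n$ and $\Phi$.*

**Proposition 3.5** *Let $1<q<2$ and $n\ge3$. There is $c=c(n,q,\Phi)>0$ such that models of type $(\varepsilon,c)$ exist for all small $\varepsilon$.*

Finally we need to verify regularity for random samples. Put $|f|_\mu^2=\|f\|_{\mathbf z,Q}^2+\mu\|f\|_K^2$ and $\|f\|_m^2=\frac1m\sum_if(x_i)^2$.

**Proposition 3.6** *Let $\mu>0$, and let $\Xi$ be the supremum of $|\frac1m\sum_i\sigma^{|\beta|}\partial_t^\beta w_t(x_i)\xi_if(x_i)|$ over $t\in Q$, $|\beta|\le n+1$ and $|f|_\mu\le1$. Then $\mathbb E\,\Xi^2\le CM^2\mathcal N_Q(\mu)/m$.*

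**Proposition 3.7** *Let $\mu,b>0$. There is a nonrandom Borel set $X'\subset X$, equal to $X$ if $b\ge\kappa^2/\mu$, such that*

$$\int_{X\setminus X'}w_Q\,d\rho_X\le\frac1b\int_\mu^\infty\mathcal N_Q(s)\frac{ds}s.$$

*With probability at least $1-4m^2e^{-c_0m/b}$, the set $S=Q\cap X'$ satisfies*

$$\|f\|_S\le C|f|_\mu\quad(f\in\mathcal H_K),\qquad\int_S\sup_{|f|_\mu\le1}f(x)^2d\rho_X(x)\le C\mathcal N_Q(\mu).\tag{3.3}$$

For (R1) we use a kernel ridge solution as a stepping stone, as in [8, 16].

**Proposition 3.8** *Under the assumptions of Theorem 2.3, let $f_\lambda=(L_K+\lambda)^{-1}L_Kf_\rho$. There is $\alpha^*$ with $m\lambda\alpha_i^*=(f_\rho-f_{\alpha^*})(x_i)$ for all $i$, and*

$$\|f_\lambda-f_\rho\|_{\rho_X}^2+\mathbb E\big(\|f_{\alpha^*}-f_\lambda\|_m^2+\lambda\|f_{\alpha^*}-f_\lambda\|_K^2\big)\le C'\lambda^{2r},$$

*where $C'$ is independent of $m$.*

## 4 Proof of the main result

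*Proof of Theorem 2.1* Proposition 3.1, (R1) and (R3) give (2.4). Take $Q=[0,1]^n$ and put $u_x(t)=f_{\alpha_t-\alpha^*}(x)$. By (R1), it suffices to bound $U=\|\sup_t|u_x(t)|\|_S$, the norm being taken in $x$.

For $q=1$, Proposition 3.1 and (2.2) give $U^2\le CDA^2\varepsilon^2$.

For $q=2$, apply to $u_x$ the Sobolev inequality

$$\sup_Q|u|^2\le C\sum_{|\beta|\le n}\int_Q|\partial^\beta u|^2dt\tag{4.1}$$

and integrate over $S$. Then (R3) and Propositions 3.1 and 3.2 give $U\le CA\varepsilon$.

Let $1<q<2$. Denote by $P_k$ piecewise multilinear interpolation on the grid of mesh $2^{-k}$. The grid of mesh $2^{-k-1}$ has $n(2^{k+1}+1)^{n-1}$ lines. Cut each of them into $2^k$ equal segments, and let $\mathcal I_k$ be the resulting family. Refining one coordinate at a time shows that

$$\sup_Q|P_{k+1}u-P_ku|\le\frac n2\max_{I\in\mathcal I_k}|\Delta_I^2u|.$$

We bound the squared maximum by the sum of squares. By (R3) and Proposition 3.3,

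$$\Big\|\sup_Q|P_{k+1}u_x-P_ku_x|\Big\|_S^2\le CA^2\varepsilon^2\sum_{I\in\mathcal I_k}[\Delta_I^2\alpha]^2\le CA^2\varepsilon^22^{k(n-2-2\gamma)}.\tag{4.2}$$

Also $\|\sup_Q|P_0u_x|\|_S\le CA\varepsilon$, since only the vertices of $Q$ are involved. If $n\le2$, the square roots of (4.2) are summable, and $U\le CA\varepsilon$.

If $n\ge3$, Proposition 3.2 gives $|u_x-P_ku_x|\le C2^{-k}\sup_{[\alpha]\le1}|f_\alpha(x)|$. Hence

$$U^2\le CA^2\varepsilon^2\big(2^{k(n-2)}+4^{-k}D\big),$$

and we choose $k$ with $2^k\le D^{1/n}<2^{k+1}$. This proves (2.5).

Finally, apply John's theorem [17] to the ellipsoid of least volume containing the unit ball of $[\cdot]$. It gives vectors $\alpha^{(j)}$ with $[\alpha^{(j)}]=1$ and numbers $c_j>0$ with sum $m$ such that $\sup_{[\alpha]\le1}\ell(\alpha)^2\le\sum_jc_j\ell(\alpha^{(j)})^2$ for every linear form $\ell$. Taking $\ell(\alpha)=f_\alpha(x)$ and using (R3), we get (2.2) with $D=m$. □

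This proof, including Appendix 1, remains valid if $K_{x_1},\dots,K_{x_m}$ are replaced by any finite family of continuous functions.

*Proof of Theorem 2.2* For $1<q<2$, combine Propositions 3.4 and 3.5.

Let $q=1$. We construct many almost identical kernel functions, each with a spike at a different point. The window centered at that point will select exactly that function.

Choose $u_1,u_2\in X$ with $\Phi(u_1-u_2)<1$. Let $d(t)$ be the unit vector in the direction of $(w_t(u_1),w_t(u_2))$. It is continuous and $d(u_1)\ne d(u_2)$, so it takes infinitely many values. Put $J=\lceil m/2\rceil$. Choose $t_1,\dots,t_J$ with distinct $d_j=d(t_j)$, and points $v_1,\dots,v_J$, so that all $2J+2$ sites are distinct. Let $\rho_X$ be uniform on the sites. Let $y=0$ at the $t_j$ and $y=1$ at the other sites.

For a small $h\le m^{-1/2}$, take a smooth map $F:X\to\mathbb R\times\mathbb R^2\times\mathbb R^J$ with

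$$F(v_j)=(1,hd_j,he_j),\qquad F(u_i)=(0,e_i,0),\qquad F(t_j)=(0,0,e_j/h),$$

where $e_i,e_j$ are coordinate vectors. Set $K(x,x')=F(x)\cdot F(x')$, $\eta=3/m$ and $\varepsilon^2=4/m$.

Call $j$ *good* if $v_j$ is sampled and $t_j$ is not. The probability of this tends to $e^{-1}(1-e^{-1})>1/5$. Changing one sample point changes the number of good indices by at most two. By the bounded differences inequality, at least $J/5$ indices are good with probability tending to one. The probability that $u_1$ and $u_2$ are each sampled exactly once tends to $e^{-2}>1/10$. Fix a sample with both properties. For given $m$ there are finitely many samples, so one $h$ will serve for all of them.

*The moving estimator.* Let $j$ be good and $t=t_j$. Let $W_k$ be the total weight $w_t$ of the sample points equal to $v_k$. Then $W=\sum_kW_k\ge6$ for large $m$. Let $s$ minimize

$$\sum_lw_t(x_l)(sK(x_l,v_j)-y_l)^2+3|s|.$$

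As $h\to0$ we have $s\to1-\frac3{2W}$, so $s\ge\frac12$ for small $h$. Put

$$g(x)=2\sum_lw_t(x_l)\big(y_l-sK(x_l,v_j)\big)K(x_l,x).$$

Then $g(v_j)=3$. The residual vanishes at every sampled $t_k$. Hence, for $k\ne j$ and $h\to0$,

$$g(u_i)\to2w_t(u_i)\le2,\qquad g(t_k)\to3W_k/W<3,$$

$$g(v_k)=3-2h\big(w_t(u_1)^2+w_t(u_2)^2\big)^{1/2}(1-d_j\cdot d_k)+O(h^2).$$

So for small $h$ we have $|g|<3$ at every sampled site other than $v_j$. By convexity of the loss, the objective (1.2) at any $\alpha$ exceeds that of the candidate $sK_{v_j}$ by at least $\frac1m\sum_l(3|\alpha_l|-g(x_l)\alpha_l)$. Every minimizer is therefore supported on the copies of $v_j$, and $f_{\mathbf z,t_j}=sK_{v_j}$. Thus $f_{\mathbf z}(t_j)=s\ge\frac12$ for each good $j$, and

$$\|\pi_1(f_{\mathbf z})-f_\rho\|_{\rho_X}^2\ge\frac14\cdot\frac{J/5}{2J+2}\ge\frac1{50}.$$

*Regularity.* Let $\alpha^*$ be a coordinate vector with $f_{\alpha^*}=K_{v_j}$ for a good $j$. Its error is at most one at $u_1,u_2,t_j$, and at most $2h^2$ at the other sites. This gives (R1). Condition (R2) holds because there is no noise.

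For (R3), note that $\varepsilon[\alpha]=\|f_\alpha\|_{\mathbf z,Q}+\frac32m^{-1/2}\|\alpha\|_1$, and that each site has mass at most $1/m$. The sampled sites contribute at most $C\|f_\alpha\|_{\mathbf z,Q}^2$ to $\|f_\alpha\|_{\rho_X}^2$. Let $a_k$ and $b_k$ be the sums of the coefficients attached to $v_k$ and $t_k$, and put $\bar a=\sum_ka_k$. At an unsampled $t_k$ we have $f_\alpha(t_k)=a_k$, so these sites contribute at most $\|\alpha\|_1^2/m$. Moreover,

$$|f_\alpha(v_k)-\bar a-b_k|\le2h\|\alpha\|_1.$$

For the good indices $b_k=0$ and $v_k$ is sampled, whence $|\bar a|\le C\|f_\alpha\|_{\mathbf z,Q}+2h\|\alpha\|_1$. The sites $v_k$ therefore contribute at most $C(\bar a^2+\|\alpha\|_1^2/m)\le C\varepsilon^2[\alpha]^2$. This proves (R3). □

*Proof of Theorem 2.3* Finitely many cubes cover $X$, so it suffices to treat one cube with confidence $1-3\delta$. Put $\varepsilon=B\lambda^r$, where $B\ge1$ will depend on $\delta$. In this proof $C$ may depend on everything except $m,\delta,B$. Since $\sigma$ is fixed, $w_Q\ge1/C$ on $X$.

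Let $\lambda'=B^{1-2/q}\lambda$ and $\mu=(\lambda')^\nu\le\lambda$. The choice of $\eta$ gives

$$\varepsilon[\alpha]=\|f_\alpha\|_{\mathbf z,Q}+\lambda'm^{1-1/q}\|\alpha\|_q.$$

By the Hölder inequality and $\|f\|_\infty\le\kappa\|f\|_K$,

$$\|f_\alpha\|_K^2=\sum_i\alpha_if_\alpha(x_i)\le m^{1-1/q}\|\alpha\|_q\,\|f_\alpha\|_m^{2-2/q}(\kappa\|f_\alpha\|_K)^{2/q-1}.$$

Hence $\lambda'\|f_\alpha\|_K^{3-2/q}\le C(\varepsilon[\alpha])^{3-2/q}$. Using also $(2/q-1)\nu\le2$, we obtain

$$|f_\alpha|_\mu\le C\varepsilon[\alpha],\qquad\mathcal N_Q(\mu)\le c_p\mu^{-p/2}\le c_pB^pm^{1-\theta}=c_pB^{p-2}m\varepsilon^2.\tag{4.3}$$

By Proposition 3.6 and the Markov inequality, $\Xi\le C\delta^{-1/2}B^{p/2-1}\varepsilon$ with confidence $1-\delta$. Since $p<2$, (4.3) gives (R2) when $B$ is large.

Next apply Proposition 3.7 with $b=c_0m/\log(4m^2/\delta)$. With confidence $1-\delta$, it gives (R3) with $A=C$, and (2.2) with $D=CB^pm^{1-\theta}$.

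By Proposition 3.8, the Markov inequality, (3.3) and $\mu\le\lambda$, outside a further event of probability $\delta$ we have

$$\|f_{\alpha^*}-f_\rho\|_m+\|f_{\alpha^*}-f_\rho\|_S\le C\delta^{-1/2}\lambda^r.$$

Then $\eta\|\alpha^*\|_q^q\le\lambda^{2r-qr}\|f_{\alpha^*}-f_\rho\|_m^q\le C\delta^{-1}\lambda^{2r}$. So (R1) holds when $B$ is large.

Theorem 2.1 now bounds the squared error on $S$ by $C_\delta m^{-\theta}\Gamma(m^{1-\theta})$. On the rest of $Q\cap X$ it is at most

$$4M^2\rho_X(X\setminus X')\le C\mu^{-p/2}/b\le C_\delta m^{-\theta}\log(2m).$$

If $2r>\nu(1-p/2)$, then $1/\mu$ grows like a power of $m$ with exponent less than one. In that case $X'=X$ for large $m$, and the remaining $m$ are absorbed in $C_\delta$. □

*Proof of Theorem 2.4* Fix $Q$, and let $f^*$ attain $\mathcal D_Q(\lambda)$. In an orthonormal basis of the span of $f^*,K_{x_1},\dots,K_{x_m}$, the scheme (1.1) has the form (1.2) with $q=2$ and $\eta=\lambda$. Moreover $|f_\alpha|_\lambda\le\varepsilon[\alpha]$ for every $\varepsilon$. Take $\mu=\lambda$ and $S=Q\cap X$. Then (R1) and (R2) hold whenever $\varepsilon^2$ exceeds

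$$\|f^*-f_\rho\|_{\mathbf z,Q}^2+\|f^*-f_\rho\|_S^2+\lambda\|f^*\|_K^2+16\,\Xi^2.$$

By Proposition 3.6, this quantity has mean at most $C(\mathcal D_Q(\lambda)+M^2\mathcal N_Q(\lambda)/m)$. Proposition 3.7 with $b=\kappa^2/\lambda$ gives (R3) with $A=C$, except with probability $4m^2e^{-c_0m\lambda/\kappa^2}$. On the exceptional event the squared error on $S$ is at most $4M^2\rho_X(S)$. Otherwise we apply Theorem 2.1, which is deterministic. It remains to sum over $Q$, noting that each point lies in at most $2^n$ cubes. □

## 5 Conclusion and further discussion

We have found all pairs $(q,n)$ for which regularized MLS inherits the error bound of its frozen fits. The examples in Theorem 2.2 use kernels and distributions that depend on $m$. They exclude a uniform inequality, but they do not show that the rates of Theorem 2.3 are sharp for $q<2$. The best exponent of $D$ for $1<q<2$ and $n\ge3$ is also left open.

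Some restriction like (2.1) is necessary even for unpenalized MLS. Let $n\ge2$ and $\sigma=1$. Let $\Phi$ be Gaussian, or else continuous, radially nonincreasing and compactly supported, with $\Phi(0)=1$. Place $t_1,\dots,t_N$ on a small circle about $0$, and put $u_j=-Lt_j$. Fit the data which equal $1$ at the origin and $0$ at the other nodes, using the functions with

$$f(t_j)=a_j,\qquad f(u_j)=Ha_j,\qquad f(0)=\sum_ja_j.$$

Since $|t_j-u_k|<|t_j-u_j|$ for $k\ne j$, we can choose $L$ and $H$ so that $H^2w_{t_j}(u_j)\le1$ while all the $H^2w_{t_j}(u_k)$, $k\neq j$, are arbitrarily large. The fit centered at $t_j$ then has $a_j\ge\Phi(t_j)/4$. Thus a data vector of Euclidean norm one is mapped to a vector of norm at least a constant times $\sqrt N$.

## Appendix 1: Dependence of the fits on the center

Dividing functions and outputs by $\varepsilon$ and rescaling the coefficients, we may assume $\varepsilon=\eta=1$. Then $[\alpha]=\|f_\alpha\|_{\mathbf z,Q}+\|\alpha\|_q$. Write $\langle f,f'\rangle_t=\frac1m\sum_iw_t(x_i)f(x_i)f'(x_i)$, and use the same notation for the vector $\xi$. Put $g=f_{\alpha^*}-f_\rho$ and $\zeta_t=\alpha_t-\alpha^*$.

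*Proof of Proposition 3.1* Comparing $\alpha_t$ with $\alpha^*$ in (1.2) gives

$$\langle f_{\zeta_t},f_{\zeta_t}\rangle_t+\|\alpha_t\|_q^q\le1+2\langle\xi-g,f_{\zeta_t}\rangle_t.$$

Put $a=\|f_{\zeta_t}\|_{\mathbf z,Q}$ and $b=\|\alpha_t\|_q$. By (R1) and (R2), $a^2+b^q\le1+Ca+\frac12(a+b+1)$. Since $b^q\ge b-1$, it follows that $a+b\le C$. □

*Proof of Proposition 3.2* Let $\phi(s)=|s|^{q-1}\operatorname{sgn}s$ act on each coordinate. Define a matrix $H_t$ and a vector $b_t$ by $\alpha'\cdot H_t\alpha=\frac2q\langle f_\alpha,f_{\alpha'}\rangle_t$ and $b_t\cdot\alpha=\frac2q\langle\xi-g,f_\alpha\rangle_t$. The optimality condition is

$$H_t\zeta_t+\phi(\alpha_t)=b_t.\tag{A.1}$$

By (2.1), (R1) and (R2), for $|\beta|\le n+1$,

$$\alpha\cdot H_t\alpha\ge\|f_\alpha\|_{\mathbf z,Q}^2,\qquad|\alpha'\cdot\partial^\beta H_t\,\alpha|\le C[\alpha][\alpha'],\qquad|\partial^\beta b_t\cdot\alpha|\le C[\alpha].\tag{A.2}$$

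Put $\Delta\alpha=\alpha_t-\alpha_{t'}$ and $\Delta\phi=\phi(\alpha_t)-\phi(\alpha_{t'})$. For real numbers $s\neq s'$,

$$(\phi(s)-\phi(s'))(s-s')\ge(q-1)(|s|+|s'|)^{q-2}(s-s')^2.$$

Since $\|\alpha_t\|_q,\|\alpha_{t'}\|_q\le C$, the Hölder inequality gives $\|\Delta\alpha\|_q^2\le C\Delta\phi\cdot\Delta\alpha$. By (A.1) and (A.2),

$$[\Delta\alpha]^2\le C(H_t\Delta\alpha+\Delta\phi)\cdot\Delta\alpha=C\big(b_t-b_{t'}-(H_t-H_{t'})\zeta_{t'}\big)\cdot\Delta\alpha\le C|t-t'|[\Delta\alpha].$$

Therefore

$$[\Delta\alpha]\le C|t-t'|,\qquad\Delta\phi\cdot\Delta\alpha\le C|t-t'|^2.\tag{A.3}$$

For $q=2$, (A.1) reads $(H_t+\mathrm{Id})\zeta_t=b_t-\alpha^*$. So $\zeta_t$ is smooth and, for $\beta\ne0$,

$$(H_t+\mathrm{Id})\partial^\beta\zeta_t=\partial^\beta b_t-\sum_{\beta'<\beta}\binom\beta{\beta'}(\partial^{\beta-\beta'}H_t)\,\partial^{\beta'}\zeta_t.$$

Multiply by $\partial^\beta\zeta_t$ and use $\alpha\cdot(H_t+\mathrm{Id})\alpha\ge\frac12[\alpha]^2$. Induction on $|\beta|$ finishes the proof. □

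Proposition 3.3 requires a scalar inequality.

**Lemma A.1** *Let $v$ be a real Lipschitz function on a compact interval $I$. For a dyadic subinterval $J$, let $m_J$ be the larger value of $|v|$ at its endpoints. Put $e(J)=(\Delta_Jv)^4/(|J|m_J^2)$, with $e(J)=0$ if $m_J=0$. Then, with an absolute constant,*

$$\sum_{J\subseteq I}e(J)\le C\Big(e(I)+\sum_{J\subseteq I}\frac{(\Delta_J^2v)^2}{|J|}\Big).$$

*Proof* By scaling, let $|I|=1$. We first show that

$$\sum_Je(J)\le C\int_I(v')^2.\tag{A.4}$$

For $j\in\mathbb Z$, put $g_j=|v'|\mathbf 1\{2^{j-1}\le|v|\le2^{j+1}\}$, and let $g_j^*$ be its dyadic maximal function. Suppose $2^j\le m_J<2^{j+1}$. Then $|\Delta_Jv|\le2m_J$. On $J$, the function $v$ crosses an interval of length at least $|\Delta_Jv|/4$ in which $m_J/2\le|v|\le m_J$. So $|\Delta_Jv|\le4\int_Jg_j\le4|J|g_j^*(t)$ for $t\in J$, and

$$e(J)/|J|\le C\min\{4^j|J|^{-2},\ 4^{-j}|J|^2g_j^*(t)^4\}.$$

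For fixed $j$ and $t$, the sum of the right side over the dyadic $J\ni t$ is at most $Cg_j^*(t)^2$. Integrate in $t$ and use the $L^2$ maximal inequality. Since $\sum_jg_j^2\le3(v')^2$, this proves (A.4).

Now put $s=\Delta_Iv$ and $B=\sum_J(\Delta_J^2v)^2/|J|$. Parseval's identity for the Haar basis gives $\int(v')^2=s^2+B$.

Suppose $s^2+B\ge m_I^2/4$. Then either $s^2\le B$, or $s^2\ge m_I^2/8$ and so $s^2\le8e(I)$. In both cases (A.4) gives the lemma.

Suppose $s^2+B<m_I^2/4$. Then $|v|\ge m_I/2$ on $I$, so $e(J)\le4|J|\big(\int_J(v')^2\big)^2/m_I^2$. Summing over $J$ gives at most $8(s^2+B)^2/m_I^2\le16e(I)+4B$. □

*Proof of Proposition 3.3* Parametrize the segment by $[0,1]$. We use the substitution, familiar from the $p$-Laplace equation,

$$V(s)=\tfrac2q\sqrt{q-1}\,|s|^{q/2}\operatorname{sgn}s,\qquad(V')^2=\phi'.$$

For $s\ne s'$,

$$(\phi(s)-\phi(s'))(s-s')-(V(s)-V(s'))^2=\frac12\int_{s'}^s\!\!\int_{s'}^s(V'(a)-V'(b))^2da\,db\asymp\frac{(V(s)-V(s'))^4}{\max\{V(s)^2,V(s')^2\}},\tag{A.5}$$

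with constants depending only on $q$. Indeed, homogeneity and symmetry reduce the comparison to $s=1$ and $-1\le s'<1$. There both sides are continuous and positive. Both vanish to exactly the fourth order as $s'\to1$, because $V''(1)\ne0$.

Let $v_t=V(\alpha_t)$. By (A.3) and (A.5), $\|v_t-v_{t'}\|_2\le C|t-t'|$. For a dyadic interval $I$, define

$$d(I)=\frac{\Delta_I\phi(\alpha)\cdot\Delta_I\alpha-\|\Delta_Iv\|_2^2}{|I|}\ge0,\qquad E(I)=\frac{\|f_{\Delta_I^2\alpha}\|_{\mathbf z,Q}^2+\|\Delta_I^2v\|_2^2}{|I|}.$$

The second difference of (A.1) is

$$H_{t_0}\Delta_I^2\alpha+\Delta_I^2\phi(\alpha)=\Delta_I^2b-(\Delta_I^2H)\zeta_{t_0}-\sum_\pm(H_{t_\pm}-H_{t_0})(\alpha_{t_\pm}-\alpha_{t_0}).$$

Multiplying by $\Delta_I^2\alpha$ and using (A.2) and (A.3), we get

$$\|f_{\Delta_I^2\alpha}\|_{\mathbf z,Q}^2+\Delta_I^2\phi(\alpha)\cdot\Delta_I^2\alpha\le C|I|^2[\Delta_I^2\alpha]\le C|I|^3.$$

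If $I_\pm$ are the halves of $I$, direct expansion gives

$$d(I_-)+d(I_+)-d(I)=\frac{\Delta_I^2\phi(\alpha)\cdot\Delta_I^2\alpha-\|\Delta_I^2v\|_2^2}{|I|}.$$

Consequently $E(I)\le d(I)-d(I_-)-d(I_+)+C|I|^2$. Let $d_k$ and $E_k$ be the sums over the intervals of length $2^{-k}$. Telescoping yields

$$\sum_{j\ge k}E_j\le d_k+C2^{-k}.\tag{A.6}$$

Apply Lemma A.1 to each coordinate of $v$ on each interval of length $2^{-k}$. By (A.5) and (A.6),

$$T_k:=\sum_{j\ge k}d_j\le C\Big(d_k+\sum_{j\ge k}E_j\Big)\le C_1(d_k+2^{-k}),$$

where we may take $C_1>1$. In particular $T_0\le C$, by (A.3). As in Widman's hole-filling argument [18], we substitute $d_k=T_k-T_{k+1}$ and find

$$T_{k+1}\le(1-1/C_1)T_k+2^{-k}.$$

Thus $T_k\le C2^{-2\gamma k}$ for some $0<\gamma\le\min\{\frac12,\frac2q-1\}$. By (A.6), $E_k$ obeys the same bound.

It remains to return from $v$ to $\alpha$. The derivative of $V^{-1}$ is a multiple of $|v|^{2/q-1}$, which is Hölder continuous with exponent $2/q-1$. Taylor's formula at $v_{t_0}$ and the Hölder inequality give

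$$\|\Delta_I^2\alpha\|_q\le C\|v_{t_0}\|_2^{2/q-1}\|\Delta_I^2v\|_2+C\sum_\pm\|v_{t_\pm}-v_{t_0}\|_2^{2/q}\le C\big(\|\Delta_I^2v\|_2+|I|^{2/q}\big).$$

Hence $\sum_{|I|=2^{-k}}[\Delta_I^2\alpha]^2\le C\big(2^{-k}E_k+2^{-k(4/q-1)}\big)\le C2^{-k(1+2\gamma)}$. □

## Appendix 2: Lower bounds for $1<q<2$

*Proof of Proposition 3.4* The minimizer of (3.1) depends continuously on $t$ and on the sites. Since the inequalities (3.2) are strict, we may assume that the sites are distinct.

Put $\varpi=m^{-1/2}$. Add new sites $v_1,\dots,v_J$, each with mass $\varpi$ and output $0$, and give $u_i$ the mass $(1-J\varpi)p_i$. Since $q<2$, we can choose $s$ with $1-1/q<s<1/2$. Let $H=\varpi^{-s}$. Take a smooth $F:X\to\mathbb R^J$ with $F(u_i)=F_i$ and $F(v_j)=He_j$, and set

$$K(x,x')=F(x)\cdot F(x'),\qquad\eta=\eta_0H^q(m\varpi)^{q-1}.$$

By the Chebyshev inequality, with probability tending to one, the number of samples at every site is within a factor $1\pm m^{-1/8}$ of its mean. All limits below are uniform on this event.

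We have $f_\alpha=F\cdot a$ with $a=\sum_l\alpha_lF(x_l)=a'+a''$, where $a'$ comes from the sites $v_j$ and $a''$ from the sites $u_i$. The cheapest way to produce $a'$ uses equal coefficients on the copies of each $v_j$. Its penalty is $(1+o(1))\eta_0\|a'\|_q^q$. By the Hölder inequality, producing $a''$ costs at least a fixed multiple of $\eta m^{1-q}\|a''\|_q^q$, and

$$\eta m^{1-q}=\eta_0\varpi^{q-1-sq}\to\infty.$$

Hence the least penalty of $a$ is $(1+o(1))\eta_0\|a\|_q^q$. The empirical and expected losses at the new sites are at most $2\varpi H^2\|a\|_2^2=o(1)\|a\|_2^2$.

As a convex function of $a$, the objective (1.2) therefore converges locally uniformly to the strictly convex, coercive function (3.1). Its minimizers converge to $a_t$, so $f_{\mathbf z}(u_i)\to F_i\cdot a_{u_i}$. Now (3.2) gives (R1) and the lower bound. Condition (R2) is trivial. Condition (R3) follows from $\|f\|_{\rho_X}^2\le2\|f\|_m^2\le2\|f\|_{\mathbf z,Q}^2/\min_Xw_Q$. □

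*Proof of Proposition 3.5* All sites will lie in $\mathbb R^3\times\{0\}$, which we identify with $\mathbb R^3$. Define $h$ by $\varepsilon^2=h^{2-q}$, and assume $h\le\frac12$. Constants may depend on $\Phi$ and $q$, but not on $h$.

We use one coefficient for each plane in $\mathbb R^3$. The penalty makes the residuals bend sharply at the planes through a point $a$, and the window moves this point. A back-projection, as in Radon inversion and ridgelet analysis [19], then concentrates the bends into a spike.

*Step 1: a continuous model.* Let $P$ be the uniform probability measure on $\Theta=\mathbb S^2\times[-1,1]$. For $a\in\mathbb R^3$ put $\ell_a(\omega,s)=\omega\cdot a-s$. For $k=1,2,3$, let $u_k^\pm=\pm r_0e_k$ and $\chi_k(t)=w_t(u_k^+)-w_t(u_k^-)$. Then $\chi(0)=0$, and the Jacobian of $\chi$ at $0$ is $-2r_0\nabla^2\Phi(0)+o(r_0)$. Fix $r_0$ so small that it is invertible. Then $\chi$ has a continuous local inverse, which maps a neighborhood of $0$ into a closed ball $\mathcal B\subset X\cap\mathbb R^3$ on which $\tau=\tau(t):=w_t(0)\ge\frac12$.

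For $t\in\mathcal B$, $a\in\mathbb R^3$ and $\psi\in L^2(P)$, let

$$G_t^0(a,\psi)=\frac{\varepsilon^2}6\sum_{k,\pm}w_t(u_k^\pm)(a_k\mp1)^2+\tau\int(\ell_a-\psi)^2dP+\varepsilon^2\int|\psi|^qdP.$$

For fixed $a$, pointwise minimization in $\psi$ gives

$$\ell_a-\psi=hR_\tau(\ell_a/h),\tag{B.1}$$

where $R_\tau$ is the odd function whose inverse on $[0,\infty)$ is $b\mapsto b+(2\tau b/q)^{1/(q-1)}$. Since $q<2$, the derivative $R_\tau'$ is continuous, even, takes values in $(0,1]$, and strictly decreases on $[0,\infty)$.

Write the minimum over $\psi$ of the last two terms of $G_t^0$ as $\varepsilon^2\int E_\tau(\ell_a)dP$. The function $E_\tau$ is even, and $|E_\tau'(z)|\le q|z|^{q-1}\le4$ for $|z|\le2$. Hence

$$\nabla_a\int E_\tau(\ell_a)dP=\frac12\int_{\mathbb S^2}\omega\big(E_\tau(1+\omega\cdot a)-E_\tau(1-\omega\cdot a)\big)d\omega$$

has length at most $4|a|$ for $|a|\le1$, where $d\omega$ is normalized. The stationarity condition in $a$ is

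$$\chi_k(t)=\big(w_t(u_k^+)+w_t(u_k^-)\big)a_k+3\,\partial_{a_k}\int E_{\tau(t)}(\ell_a)dP=:Y_k(t,a).$$

The map $Y$ is continuous and $|Y(t,a)|\le14|a|$. So there is $r_1\in(0,\frac12]$, independent of $h$, such that for $|a|\le r_1$ the map $t\mapsto\chi^{-1}(Y(t,a))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point.

Let $a^1,\dots,a^N$ be the points of $3h\mathbb Z^3$ with $|a^j|\le r_1$, so that $N\ge h^{-3}/C$. Let $t_j$ be a fixed point for $a^j$, and define $\psi^j$ by (B.1) with $a=a^j$ and $\tau=\tau(t_j)$. By convexity, $(a^j,\psi^j)$ minimizes $G_{t_j}^0$.

*Step 2: the spikes.* Fix a smooth even function $g$, supported in $[-1,1]$, with $g'<0$ on $(0,1)$. Put $g_i=g'''(\ell_{a^i}/h)$. For each $\omega$, its support in $s$ lies in $[-1,1]$. Hence $\|g_i\|_{L^2(P)}\le Ch^{1/2}$, and $g_i$ is orthogonal to every $\ell_a$. For a small constant $\mu>0$, define

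$$o_i(\psi)=-\mu h^{-2}\int g_i\psi\,dP=\mu h^{-2}\int g_i(\ell_a-\psi)\,dP.$$

The projection of the uniform measure on $\mathbb S^2$ to an axis is uniform on $[-1,1]$. Therefore (B.1) gives $o_i(\psi^j)=\frac\mu2\Psi(|a^i-a^j|/h)$, where, with $R=R_{\tau(t_j)}$,

$$\Psi(0)=\int g'''R\,dz,\qquad\Psi(d)=\frac1{2d}\int_{-d}^d\int g'''(z)R(z+u)\,dz\,du\quad(d>0).$$

Two integrations by parts give $\Psi(0)=\int g'\,dR'>0$. By continuity in $\tau\in[\frac12,1]$, we have $c_1\le\Psi(0)\le C$ for some $c_1>0$. In the same way, for $d\ge1$,

$$|\Psi(d)|=\frac1{2d}\Big|\int g'(z)\big(R'(d+z)-R'(d-z)\big)dz\Big|\le\frac Cd\big(R'(d-1)-R'(d+1)\big).$$

For each integer $l\ge3$, at most $Cl^2$ of the numbers $|a^i-a^j|/h$ lie in $[l,l+1)$. Also $\sum_{l\ge3}(R'(l-1)-R'(l+2))^2\le3$. Consequently

$$o_j(\psi^j)\ge c_1\mu/2,\qquad\sum_io_i(\psi^j)^2\le C\mu^2.\tag{B.2}$$

*Step 3: the spikes survive in the loss.* Let $G_t=G_t^0+\frac1N\sum_iw_t(t_i)o_i(\psi)^2$. Suppose that

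$$G_{t_j}(a,\psi)\le G_{t_j}(a^j,\psi^j)+\mu^2h^3.\tag{B.3}$$

By (B.2), $G_{t_j}^0(a,\psi)-\min G_{t_j}^0\le C\mu^2h^3$. The middle term of $G_{t_j}^0$ is quadratic and the others are convex, so

$$\|(\ell_a-\psi)-(\ell_{a^j}-\psi^j)\|_{L^2(P)}\le C\mu h^{3/2}.$$

Thus $|o_j(\psi)-o_j(\psi^j)|\le C\mu h^{-2}\cdot h^{1/2}\cdot\mu h^{3/2}=C\mu^2$. We fix $\mu$, independently of $h$, so small that (B.3) implies $o_j(\psi)\ge c_1\mu/4$.

*Step 4: a finite model.* Partition $\Theta$ into $L$ cells of equal measure, with diameters tending to zero along a sequence $L\to\infty$. Pick $(\omega_e,s_e)$ in cell $e$. The variables are $a\in\mathbb R^3$ and the values $\psi_e$ of a step function $\psi$. Take $\eta_0=\varepsilon^2/(3L)$ and the following sites.

| Site | Mass | Linear form | Output |
|---|---|---|---|
| $u_k^\pm$ | $1/18$ | $\varepsilon a_k$ | $\pm\varepsilon$ |
| $0$, once for each cell $e$ | $1/(3L)$ | $\omega_e\cdot a-\psi_e$ | $s_e$ |
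| $t_i$ | $1/(3N)$ | $o_i(\psi)$ | $0$ |

Keep $h$ fixed and let $L\to\infty$. Three times the objective (3.1) differs from $G_t$ by $o(1)$, uniformly when $|a|$ and $\|\psi\|_{L^2(P)}$ are bounded. Its minimizers are bounded in this sense, by comparison with $(0,0)$. Each $\psi^j$ is continuous, and so is a uniform limit of step functions on these partitions. For large $L$, the minimizer at every $t_j$ therefore satisfies (B.3). The second sum in (3.2) is then at least $\frac13\min\{1,c_1\mu/4\}^2$.

For the first inequality in (3.2), take $a=0$ and $\psi_e=-s_e$. Since $o_i(\ell_0)=0$, the loss is $\varepsilon^2/3+o(1)$. The penalty is at most $\varepsilon^2/3$. □

## Appendix 3: Estimates for the sample and hypothesis errors

For a Borel set $Y\subset X$, let $T_Y=\int_YK_x\otimes K_x\,w_Q\,d\rho_X$, an operator on $\mathcal H_K$. Let $T_{\mathbf z}$ be the empirical version of $T_X$. We use the standard fact that $\operatorname{tr}(T(T+\mu)^{-1})$ and $\log\det(\mathrm{Id}+T/\mu)$ are increasing concave functions of a positive trace class operator $T$.

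*Proof of Proposition 3.6* Put $Z(t)=(T_{\mathbf z}+\mu)^{-1/2}\frac1m\sum_iw_t(x_i)\xi_iK_{x_i}$. Then $\Xi$ is the supremum of $\sigma^{|\beta|}\|\partial^\beta Z(t)\|_K$ over $t\in Q$ and $|\beta|\le n+1$. Given the inputs, the $\xi_i$ are independent and centered, with variance at most $M^2$. By (2.1) and Jensen's inequality, for $|\beta|\le2n+1$,

$$\sigma^{2|\beta|}\mathbb E\|\partial^\beta Z(t)\|_K^2\le\frac{CM^2}m\,\mathbb E\operatorname{tr}\big(T_{\mathbf z}(T_{\mathbf z}+\mu)^{-1}\big)\le\frac{CM^2}m\mathcal N_Q(\mu).$$

Now rescale $Q$ and apply (4.1) to each coordinate of $\partial^\beta Z$, $|\beta|\le n+1$. □

The next lemma is due to Oliveira [20, Lemma 1]. Its bound is free of the dimension, so it passes to separable Hilbert spaces by projection.

**Lemma C.1** *Let $Y_1,\dots,Y_m$ be independent, identically distributed vectors in a separable Hilbert space, with $\|Y_1\|^2\le b$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then, for an absolute constant $c_0>0$,*

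$$\mathbb P\Big(\Big\|\frac1m\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|>\frac12\Big)\le4m^2e^{-c_0m/b}.$$

*Proof of Proposition 3.7* We repeatedly remove the points of large leverage, an idea of Dunagan and Vempala [21]. Let $X_0=X$ and

$$X_{k+1}=\{x\in X_k:\|(T_{X_k}+\mu)^{-1/2}K_x\|_K^2\le b\},\qquad X'=\bigcap_kX_k.$$

Nothing is removed if $b\ge\kappa^2/\mu$. By concavity, step $k$ lowers $\log\det(\mathrm{Id}+T_{X_k}/\mu)$ by at least

$$\operatorname{tr}\big((T_{X_k}+\mu)^{-1}(T_{X_k}-T_{X_{k+1}})\big)\ge b\int_{X_k\setminus X_{k+1}}w_Q\,d\rho_X.$$

The logarithm stays nonnegative and starts at $\int_\mu^\infty\mathcal N_Q(s)\,ds/s$. This proves the bound on $X\setminus X'$.

Put $k_x=(T_{X'}+\mu)^{-1/2}K_x$. Since $T_{X_k}\to T_{X'}$ in norm, $\|k_x\|_K^2\le b$ on $X'$. Apply Lemma C.1 to $Y_i=\mathbf 1_{X'}(x_i)w_Q(x_i)^{1/2}k_{x_i}$, and test the resulting inequality on $(T_{X'}+\mu)^{1/2}f$. With the stated probability,

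$$\int_{X'}f^2w_Q\,d\rho_X+\mu\|f\|_K^2\le2|f|_\mu^2,\qquad f\in\mathcal H_K.$$

It follows that $f(x)^2\le2|f|_\mu^2\|k_x\|_K^2$. Since $\int_{X'}\|k_x\|_K^2w_Q\,d\rho_X\le\mathcal N_Q(\mu)$ and $w_Q\ge1/C$ on $S$, both parts of (3.3) follow. □

*Proof of Proposition 3.8* Let $f^*$ minimize $\|f-f_\rho\|_m^2+\lambda\|f\|_K^2$ over $\mathcal H_K$. Its optimality condition says that $f^*=f_{\alpha^*}$ with the stated coefficients. The spectral theorem gives $\|f_\lambda-f_\rho\|_{\rho_X}^2=O(\lambda^{2r})$, and also $\lambda\|f_\lambda\|_K^2=O(\lambda^{2r})$ when $r\le\frac12$. As in [22], put

$$\zeta=\frac1m\sum_i(f_\rho-f_\lambda)(x_i)K_{x_i}-\lambda f_\lambda.$$

The optimality condition also gives

$$\Lambda:=\|f^*-f_\lambda\|_m^2+\lambda\|f^*-f_\lambda\|_K^2=\langle\zeta,f^*-f_\lambda\rangle_K.$$

If $r\le\frac12$, the Schwarz inequality yields $\Lambda\le\|f_\rho-f_\lambda\|_m^2+\lambda\|f_\lambda\|_K^2$, whose mean is $O(\lambda^{2r})$.

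If $r>\frac12$, we use $\Lambda\le\|\zeta\|_K^2/\lambda$. Since $\lambda f_\lambda=L_K(f_\rho-f_\lambda)$, the vector $\zeta$ is centered. Hence $\mathbb E\Lambda\le\kappa^2\|f_\rho-f_\lambda\|_{\rho_X}^2/(m\lambda)$. In this case $m\lambda\ge1$, which completes the proof. □
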